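\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Cut Size and Near-Optimal Maintenance of Redundant Systems under Compound Poisson Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The components of an infrastructure system suffer the same shocks, share the cost of an intervention, and back each other up. The optimal maintenance policy is then out of computational reach, and control limits are used instead. This paper bounds the resulting loss for an arbitrary pattern of redundancy. We consider $n$ monitored components with monotone deterioration, Poisson shocks whose damage may be arbitrarily dependent across components, one shared set-up cost, and any monotone loss of service. Repairs may be partial. Their costs are assumed subadditive, no higher from a better state, and not increased by postponement. For the discounted cost including construction, and for the long-run average cost, a simple class of control-limit policies is within a factor
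\[
\min\{d+2,\ m,\ \ln n+\ln\ln n+O(1)\}
\]
of the optimum. Here $m$ is the number of condition states of a component, and $d$ is the order of the loss, which extends the size of the largest minimal cut set. In the worst case, the three terms cannot be reduced below $d/2$, $m-1$ and $\ln n$, respectively. For finite models with listed cut sets and a positive set-up cost, a randomized algorithm approaches the factor $d+2$ in time polynomial in the data and in the mean number of shocks per discount horizon. For $d\geq3$, approximating the optimal cost within a constant below $d-1$ is NP-hard.
\end{abstract}

\section{Introduction}

Bridges, levees and substations lose capacity each time an earthquake or a storm strikes them. For a single unit, the question of when to intervene is well understood \cite{Derman,Taylor}. Junca and S\'anchez-Silva \cite{JS} optimized both the time and the size of repairs under compound Poisson damage. They characterized the value of this impulse control problem by a quasi-variational inequality, which they solved on a grid.

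The owner of such a unit is usually responsible for a whole system, in which three kinds of dependence appear \cite{ND,dJS}. Dependence is \emph{stochastic} because one event damages many components. It is \emph{economic} because repairs done together share a set-up cost. It is \emph{structural} because, with redundancy, the worth of one component depends on the condition of the others. The grid now grows exponentially with the number of components, and the optimal policy need not have a simple form \cite{Ozekici}.

The usual response is to give each component a \emph{control limit}, and to repair at each opportunity the components that are below their limits \cite{vdDS,CGB,Song}. The same idea underlies the can-order policies of inventory theory \cite{Balintfy}. Other approaches are dynamic programming for small redundant systems \cite{OTV}, rolling-horizon stochastic programming \cite{ZX}, and neural network methods for high-dimensional impulse control \cite{AEZ}. Their performance on large systems is assessed numerically, if at all. Worst-case guarantees are known for deterministic maintenance of modular systems \cite{Levi} and for stochastic inventory systems \cite{Hu}, but those models have no redundancy. We know of no comparable guarantee for redundant systems.

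Redundancy raises a difficulty of its own. A good policy can rotate repairs so that some component of every cut set is always in good condition, although no component is always in good condition. Fixed limits cannot reproduce this rotation. This paper measures what it is worth.

We assume monotone deterioration, a monotone loss of service, one set-up cost, and conditions (C1)--(C3) below on repair costs. The criterion is the discounted cost including construction. The results are as follows.
\begin{enumerate}
\item Control limits, with interventions triggered by a threshold on the current loss rate, are within a factor $\kappa=\min\{d+2,m,a_n\}$ of the optimum (Theorem \ref{main}). Here $d$ is the order of the loss, $m$ is the number of condition states, and $a_n\sim\ln n$. If the loss comes from downtime and failure of a coherent system, $d$ may be taken to be the size of its largest minimal cut set. Thus the factor is $3$ for a series system and $4$ for a series of duplicated units, of any size.
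\item The same factor holds for the long-run average cost. If failure ends the process, as in \cite{JS}, the factor $\kappa+1$ holds for the shortfall from the ideal profit (Theorem \ref{other}).
\item There are systems on which all control-limit policies lose a factor arbitrarily close to $\min\{d/2,\ln n\}$, and others on which they lose almost $m-1$, however the interventions are timed (Theorem \ref{lower}). The worst case for given $d$ and $n$ is therefore of order $\min\{d,\log n\}$.
\item For finite models with listed cuts and a positive set-up cost, the factor $d+2$ can be approached by simulation and linear programming. The time is polynomial in the data and in the ratio of the shock rate to the discount rate. For $d\geq3$, a constant factor below $d-1$ is NP-hard to attain (Theorem \ref{algo}).
\end{enumerate}

The main step is an inequality drawn from the one-component equation: keeping a component above a level for a fraction $p$ of the time costs at least $p$ times as much as keeping it there always. The set-up cost satisfies a similar inequality. We combine these with known tools: occupation measures \cite{Manne}, threshold rounding for covering problems \cite{Hochbaum,BGSW}, and the logarithmic bound for sums of weak-type estimates \cite{SW,VW}.

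Section 2 describes the model, and Section 3 introduces two auxiliary problems. The guarantees are proved in Section 4, and the algorithm is given in Section 5. Section 6 contains the examples that give the lower bounds, and Section 7 concludes. Three lemmas are proved in the Appendix.

\section{Impulse Control Model}

The performance of component $i\in\{1,\dots,n\}$ takes values in $E_i$, which is either $[0,O_i]$ or $\{0,1,\dots,O_i\}$, with $O_i>0$. Let $m=\max_i|E_i|$, which may be infinite. The state space $E=\prod_iE_i$ is ordered coordinatewise, with least element $0$ and greatest element $O$.

Shocks arrive as a Poisson process of rate $\lambda>0$ and carry independent marks distributed as $S$. A shock with mark $s$ moves the system from $r$ to
\[
\theta(r,s)=(\theta_1(r_1,s),\dots,\theta_n(r_n,s)).
\]
Deterioration is \emph{monotone}: each $\theta_i$ is measurable, nondecreasing in $r_i$, and satisfies $\theta_i(r_i,s)\leq r_i$. The main example is additive damage, $\theta_i(r_i,s)=(r_i-s_i)^+$, where $S$ has any joint law on $[0,\infty)^n$.

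\begin{definition}
A \emph{policy} is a sequence $\nu=\{(\tau_k,Y_k)\}$. The $\tau_k$ are nondecreasing stopping times, possibly infinite, with $\tau_k\to\infty$. At time $\tau_k$ the system is raised from its current state $Z_k$ to a state $Y_k\geq Z_k$, chosen with the information available at that time. A shock that occurs at $\tau_k$ acts first and is observed. Independent randomization is allowed.
\end{definition}

The $k$th intervention costs $C_k=K+\sum_ic_i(Z_{k,i},Y_{k,i})$, where $K\geq0$ is the set-up cost. Each $c_i$ is bounded, Borel and nonnegative, with $c_i(r,r)=0$. Throughout the paper we assume that, for $r\leq y\leq z$ in $E_i$ and every mark $s$,
\begin{itemize}
\item[(C1)] $c_i(r,z)\leq c_i(r,y)+c_i(y,z)$;
\item[(C2)] $c_i(y,z)\leq c_i(r,z)$;
\item[(C3)] $c_i(\theta_i(r,s),\theta_i(y,s))\leq c_i(r,y)$.
\end{itemize}
Thus splitting a repair saves nothing, a target is no dearer to reach from a better state, and postponing a given repair does not raise its price. For additive damage, (C3) follows from the assumption in \cite{JS} that the cost increases with the state and with the size of the repair. Conditions (C1) and (C2) are additional.

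A fixed replacement price satisfies all three conditions for any $\theta_i$. Under additive damage, so does any nondecreasing subadditive function of the repair size, such as a fixed plus a proportional cost.

The loss of service is a Borel nonincreasing function $\ell:E\to[0,\infty]$ with $\ell(O)<\infty$. An infinite value marks a state in which the system may not be left. For a discount rate $\delta>0$, the cost of a policy with controlled process $R$ is
\[
J(r,\nu)=\E_r\left[\int_0^\infty e^{-\delta t}\ell(R_t)\,dt+\sum_ke^{-\delta\tau_k}C_k\right].
\]
The \emph{optimal life-cycle cost} is
\[
W=\inf_\nu J(0,\nu)<\infty .
\]
It includes construction, since the initial state is $0$. For any other initial state we have $W\leq J(r,\nu)+K+\sum_ic_i(0,r_i)$.

\begin{definition}
A \emph{control-limit policy} with limits $b\in E$ is a policy that, at every intervention, raises each component with $r_i<b_i$ to a level at least $b_i$ and leaves the others alone. It is \emph{simple} if the target of component $i$ is a function $y_i(r_i)$ of its own state, and if it intervenes exactly when $\ell(r)>\gamma$, for a constant $\gamma\geq\ell(b)$.
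\end{definition}

The upper bounds will use simple policies. The lower bounds will hold for all control-limit policies.

We now quantify redundancy. Write $r_I\leq b_I$ if $r_i\leq b_i$ for all $i\in I$, and let $d\geq1$ be an integer. A Borel set $D\subset E$ has \emph{cut size at most $d$} if for each $b\in D$ there is a set $I$ with $|I|\leq d$ and $\{r:r_I\leq b_I\}\subset D$. For the failure set of a coherent system \cite{BP}, this says that every minimal cut set has at most $d$ components. The following extension to functions adapts the hierarchy of valuations in \cite{Feige}.

\begin{definition}\label{order}
The loss $\ell$ has \emph{order at most $d$} if, for each $b\in E$ and each finite $w\in[0,\ell(b)]$, there are weights $w_I\geq0$, indexed by the sets with $|I|\leq d$, such that
\[
\sum_Iw_I=w\qquad\text{and}\qquad\ell(r)\geq\sum_Iw_I\one\{r_I\leq b_I\}\quad\text{for all }r\in E.
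\]
\end{definition}

\begin{lemma}\label{examples}
Let $D$ have cut size at most $d$. The following losses have order at most $d$: any loss that depends on at most $d$ components; $w\one_D$ for $w\in[0,\infty]$; the failure rate $\lambda\Prob(\theta(r,S)\in D)$; and finite sums, finite maxima and positive multiples of losses of order at most $d$.
\end{lemma}

In particular, every loss has order at most $n$. A penalty charged at each shock that leaves the system in $D$ is also covered, since in expectation it equals a multiple of the failure rate.

\section{Preliminaries}

For a bounded Borel function $u$, let
\[
\mathcal{A}u(r)=\lambda\E[u(\theta(r,S))-u(r)],\qquad\Lop u=\delta u-\mathcal{A}u.
\]
Since shocks never improve the state,
\begin{equation}\label{positive}
\Lop u\geq0\quad\text{if $u$ is nonnegative and nondecreasing.}
\end{equation}
We use Dynkin's formula in the following form.

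\begin{lemma}\label{dynkin}
Let $u$ be bounded, Borel and nondecreasing, and let $T$ be a stopping time. Let $\hat R_T$ be the state at time $T$ after any shock and before any intervention. For every policy,
\begin{multline*}
\E_r\int_0^Te^{-\delta t}\Lop u(R_t)\,dt+\E_r\big[e^{-\delta T}u(\hat R_T);\,T<\infty\big]\\
=u(r)+\E_r\sum_{\tau_k<T}e^{-\delta\tau_k}\big(u(Y_k)-u(Z_k)\big).
\end{multline*}
For bounded $T$ this also holds with $\delta=0$.
\end{lemma}

The first auxiliary problem is to keep component $i$ at or above a level $a\in E_i$, paying only its own repair costs. Put $Pf(r)=\frac{\lambda}{\lambda+\delta}\E f(\theta_i(r,S))$. The dynamic programming equation is
\begin{equation}\label{qvi}
h(r)=\inf_{y\geq\max(r,a)}\{c_i(r,y)+Ph(y)\},\qquad r\in E_i.
\end{equation}
This is a state-constrained version of the one-component equation of \cite{JS}.

\begin{lemma}\label{one}
Equation \eqref{qvi} has a unique bounded, nonnegative, nonincreasing solution $h$. Put $g_i(a)=\delta h(0)$ and $v_{i,a}=h(0)-h$. Then $g_i$ is nondecreasing, $g_i(0)=0$, and
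\begin{gather}
g_i(a)\one\{r\geq a\}\leq\Lop v_{i,a}(r)\leq g_i(a),\label{sandwich}\\
v_{i,a}(y)-v_{i,a}(r)\leq c_i(r,y)\qquad(r\leq y).\label{jump}
\end{gather}
For every $\epsilon>0$ there is a Borel choice of targets $y_i(r)\geq a$, for $r<a$, such that
\begin{equation}\label{target}
c_i(r,y_i(r))\leq v_{i,a}(y_i(r))-v_{i,a}(r)+\epsilon.
\end{equation}
If $E_i$ is finite, one may take $\epsilon=0$.
\end{lemma}

The second auxiliary problem concerns only the set-up cost and the loss of service. Let $\Theta_t(r)$ be the state at time $t$ of a system that starts at $r$ and is never repaired. The random map $\Theta_t$ acts monotonically on each coordinate separately. Put $Q_tu(r)=e^{-\delta t}\E u(\Theta_t(r))$, so that $\Lop Q_tu=-\frac{d}{dt}Q_tu$. For finite $\gamma\geq0$ define
\[
\phi_\gamma=(\gamma-\ell)^+,\qquad\Phi_\gamma=\int_0^\infty Q_t\phi_\gamma\,dt .
\]
One may think of $\Phi_\gamma$ as the savings that accumulate from a budget of $\gamma$ per unit time, until the loss rate exceeds the budget. It is bounded, nonnegative and nondecreasing in the state. It vanishes where $\ell\geq\gamma$, and $\Lop\Phi_\gamma=\phi_\gamma$.

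Let $\Gamma(b)$ be the smallest $\gamma\geq\ell(b)$ such that $\Phi_\gamma(b)\geq K$ or $\gamma=\ell(0)$. If $\ell(b)<\infty$, then $\Phi_\gamma(b)$ is continuous, nondecreasing and unbounded in $\gamma$, so $\Gamma(b)$ is well defined and finite. Otherwise $\Gamma(b)=\infty$. We have $\Gamma\leq\ell(0)$ and
\begin{equation}\label{level}
\{\Gamma>\gamma\}=\{\ell>\gamma\}\cup\{\Phi_\gamma<K\}\qquad(\gamma<\ell(0)).
\end{equation}

We also need a convenient test for $\Gamma(b)\leq\gamma$. For $\gamma>0$, let $\sigma$ be uniform on $[0,2K/\gamma]$ and independent of the shocks, with $\sigma=0$ if $K=0$. Put
\begin{equation}\label{q}
q_\gamma(r)=1-\frac{\E\,Q_\sigma\phi_\gamma(r)}{\gamma}
=\E\left[1-e^{-\delta\sigma}+e^{-\delta\sigma}\min\left\{1,\frac{\ell(\Theta_\sigma(r))}{\gamma}\right\}\right].
\end{equation}
Then $\Phi_\gamma\geq2K(1-q_\gamma)$, and $q_\gamma(b)<1$ implies $\ell(b)<\gamma$. Hence
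\begin{equation}\label{test}
q_\gamma(b)\leq\tfrac12\quad\Longrightarrow\quad\Gamma(b)\leq\gamma.
\end{equation}

\section{Near-optimal maintenance policy}

The auxiliary problems assign to each vector of limits the cost rate
\[
B(b)=\Gamma(b)+\sum_{i=1}^ng_i(b_i).
\]
Finding $B_*=\inf_bB(b)<\infty$ is a static design problem. We first show that a simple policy attains the rate $B(b)$.

\begin{lemma}\label{upper}
Let $\Gamma(b)\leq\gamma<\infty$. The simple policy $\nu$ with limits $b$, threshold $\gamma$ and the targets of \eqref{target} satisfies, for every initial state $r$,
\[
\delta J(r,\nu)\leq\gamma+\sum_ig_i(b_i)+n\epsilon(\lambda+\delta).
\]
\end{lemma}

\begin{proof}
Let $u(r)=\Phi_\gamma(r)+\sum_iv_{i,b_i}(r_i)\geq0$. After an intervention the state is at least $b$, so the loss rate is at most $\gamma$. Thus $\ell(R_t)\leq\gamma$ at all times, and \eqref{sandwich} gives
\begin{equation}\label{budget}
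\ell(R_t)+\Lop u(R_t)\leq\gamma+\sum_ig_i(b_i).
\end{equation}
If $\gamma\geq\ell(0)$, there are no interventions. Otherwise $\Phi_\gamma(Y_k)\geq\Phi_\gamma(b)\geq K$ by \eqref{level}, while $\Phi_\gamma(Z_k)=0$. Together with \eqref{target}, this gives
\begin{equation}\label{paid}
C_k\leq u(Y_k)-u(Z_k)+n\epsilon.
\end{equation}
There is at most one intervention at time $0$ and one at each shock, so $\E\sum_ke^{-\delta\tau_k}\leq1+\lambda/\delta$. Now apply Lemma \ref{dynkin} with $T=\infty$.
\end{proof}

In the other direction, we extract good limits from an arbitrary policy. Fix a policy $\nu$ started at $0$ and a stopping time $T>0$. Put $M=\E\int_0^Te^{-\delta t}dt$, and define a probability measure on $E$ by
\[
\mu(\cdot)=\frac1M\,\E\int_0^Te^{-\delta t}\one\{R_t\in\cdot\}\,dt.
\]
Split the cost rate of the policy as $\rho=\rho_0+\rho_1+\dots+\rho_n$, where
\[
\rho_0=\int\ell\,d\mu+\frac1M\,\E\sum_{\tau_k<T}e^{-\delta\tau_k}K,\qquad
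\rho_i=\frac1M\,\E\sum_{\tau_k<T}e^{-\delta\tau_k}c_i(Z_{k,i},Y_{k,i}).
\]
For $T=\infty$ we have $\rho=\delta J(0,\nu)$.

\begin{lemma}\label{weak}
For $1\leq i\leq n$, $a\in E_i$ and $0<\gamma<\infty$:
\begin{itemize}
\item[(a)] $g_i(a)\,\mu(r_i\geq a)\leq\rho_i$;
\item[(b)] $\gamma\,\mu(\Gamma>\gamma)\leq\rho_0$;
\item[(c)] $\gamma\int q_\gamma\,d\mu\leq\rho_0$, provided that $\gamma\leq\ell(0)$.
\end{itemize}
\end{lemma}

\begin{proof}
If $u$ is bounded, Borel and nondecreasing with $u(0)=0$, Lemma \ref{dynkin} gives
\[
\int\Lop u\,d\mu\leq\frac1M\,\E\sum_{\tau_k<T}e^{-\delta\tau_k}\big(u(Y_k)-u(Z_k)\big).
\]
Taking $u(r)=v_{i,a}(r_i)$ and using \eqref{sandwich} and \eqref{jump} proves (a). For any such $u$ with $u\leq K$, we obtain
\begin{equation}\label{setup}
\int(\ell+\Lop u)\,d\mu\leq\rho_0.
\end{equation}

Part (b) is trivial if $\gamma\geq\ell(0)$. Otherwise take $u=\min\{K,\Phi_\gamma\}$, which vanishes at $0$. By \eqref{positive}, $\Lop u\geq0$. If $\Phi_\gamma(r)<K$, then $u=\Phi_\gamma$ at $r$ and at all lower states, so $\Lop u(r)=\phi_\gamma(r)$. By \eqref{level} we conclude that $\ell+\Lop u\geq\gamma\one\{\Gamma>\gamma\}$, and \eqref{setup} gives (b).

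Part (c) is immediate if $K=0$, since then $\gamma q_\gamma\leq\ell$. Otherwise let $t_0=2K/\gamma$ and
\[
u=\int_0^{t_0}\Big(1-\frac t{t_0}\Big)Q_t\phi_\gamma\,dt.
\]
This function is nondecreasing, with $u(0)=0$ and $u\leq\gamma t_0/2=K$. Integration by parts gives $\Lop u=\phi_\gamma-\gamma(1-q_\gamma)$. Since $\ell+\phi_\gamma\geq\gamma$, we have $\ell+\Lop u\geq\gamma q_\gamma$, and \eqref{setup} gives (c).
\end{proof}

Part (a) says that a level which the policy maintains for a fixed fraction of the time is affordable as a permanent limit. If that fraction is below $1/d$, any $d$ components must often be at or below their limits together. The policy then already pays for much of the loss that these limits allow. This leads to the main result.

Let $a_n>1$ be the solution of $a=1+\ln((n+1)a)$. Then $a_n=\ln n+\ln\ln n+O(1)$; for instance, $a_{1000}<10.3$.

\begin{theorem}\label{main}
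In the model of Section 2, with monotone deterioration and (C1)--(C3), let $\ell$ have order at most $d$ and put
\[
\kappa=\min\{d+2,\ m,\ a_n\}.
\]
Then $\delta W\leq B_*\leq\kappa\,\delta W$. For every $\epsilon>0$ there is a simple control-limit policy $\nu$ with $J(r,\nu)\leq\kappa W+\epsilon$ for all $r\in E$.
\end{theorem}

\begin{proof}
By Lemma \ref{upper}, it suffices to prove
\begin{equation}\label{key}
B_*\leq\kappa\rho
\end{equation}
for every policy started at $0$, with $T=\infty$. We prove it for every stopping time $T>0$. We may assume $\rho<\infty$.

\emph{The bound $d+2$.} Let $p=1/(d+2)$, so that $1-dp=2p$. Choose quantiles $b_i\in E_i$ with
\begin{equation}\label{quantile}
\mu(r_i>b_i)\leq p\leq\mu(r_i\geq b_i).
\end{equation}
Lemma \ref{weak}(a) gives $g_i(b_i)\leq(d+2)\rho_i$. It remains to show that $\Gamma(b)\leq\gamma$ for every $\gamma>(d+2)\rho_0$. This is clear if $\gamma\geq\ell(0)$, so suppose $\gamma<\ell(0)$.

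Fix a realization $\Theta$ of $\Theta_\sigma$. Apply Definition \ref{order} at the state $\Theta(b)$, with $w=\min\{\gamma,\ell(\Theta(b))\}$. Since $r_I\leq b_I$ implies $\Theta(r)_I\leq\Theta(b)_I$, and the weights sum to at most $\gamma$,
\[
\min\{\gamma,\ell(\Theta(r))\}\geq\sum_Iw_I\one\{r_I\leq b_I\}.
\]
By \eqref{quantile}, each event on the right has $\mu$-measure at least $1-dp=2p$. The $\mu$-integral of the left side is therefore at least $2pw$. Averaging in \eqref{q} and using Lemma \ref{weak}(c), we find
\[
2p\,q_\gamma(b)\leq\int q_\gamma\,d\mu\leq\rho_0/\gamma<p.
\]
So $\Gamma(b)\leq\gamma$ by \eqref{test}.

\emph{The bound $m$.} Let $m$ be finite. Summing Lemma \ref{weak}(a) over the nonzero levels gives $\int g_i(r_i)\,d\mu\leq(m-1)\rho_i$. For $\gamma>m\rho_0$, the set $\{\Gamma\leq\gamma\}$ has measure at least $(m-1)/m$ by Lemma \ref{weak}(b). It therefore contains a state $b$ with $\sum_ig_i(b_i)\leq m\sum_{i\geq1}\rho_i$. Let $\gamma$ decrease to $m\rho_0$.

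\emph{The bound $a_n$.} Put $\xi_0=\Gamma$ and $\xi_i(r)=g_i(r_i)$. For $x>0$ we have $\mu(\xi_i>x)\leq\rho_i/x$. For $i=0$ this is Lemma \ref{weak}(b). For $i\geq1$ it follows from part (a), because $\{\xi_i>x\}$ is empty or an increasing union of sets $\{r_i\geq a\}$ with $g_i(a)>x$.

At every state $\sum_i\xi_i\geq B_*$, and hence $\sum_i\min\{\xi_i,B_*\}\geq B_*$. Integration gives
\[
B_*\leq\sum_{i=0}^n\int_0^{B_*}\min\{1,\rho_i/x\}\,dx\leq\int_0^{B_*}\min\{n+1,\rho/x\}\,dx.
\]
If $\rho=0$, then $B_*=0$. Otherwise let $z=B_*/\rho$. If $z\geq1$, the inequality reads $z\leq1+\ln((n+1)z)$. As $z-\ln z$ increases on $[1,\infty)$, we get $z\leq a_n$.
\end{proof}

Two other criteria can be treated in the same way. The first is the long-run average cost $\bar J(r,\nu)$, the upper limit of $t^{-1}$ times the expected undiscounted cost up to time $t$.

The second is the profit up to an irreversible failure, as in \cite{JS}. Let $G:E\to[0,\infty)$ be a Borel nondecreasing benefit rate with $G(O)>0$. Let $T$ be the time of the first shock after which the state, before any intervention, lies in a failure set $D$. The ideal profit is $\Lambda=G(O)/\delta$. The \emph{shortfall} of a policy, construction included, is
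\[
\Delta(\nu)=\Lambda-\E_0\left[\int_0^Te^{-\delta t}G(R_t)\,dt-\sum_{\tau_k<T}e^{-\delta\tau_k}C_k\right].
\]

\begin{theorem}\label{other}
Assume monotone deterioration and (C1)--(C3), and let $\kappa$ be as in Theorem \ref{main}.
\begin{itemize}
\item[(i)] If $\ell$ has order at most $d$, then $\inf_{\nu\ \mathrm{simple}}\bar J(r,\nu)\leq\kappa\inf_\nu\bar J(r,\nu)$ for every $r$.
\item[(ii)] If $G(O)-G$ has order at most $d$ and $D$ has cut size at most $d$, then
\[
\inf_{\nu\ \mathrm{simple}}\Delta(\nu)\leq(\kappa+1)\inf_\nu\Delta(\nu).
\]
Here simple policies use the loss $\ell(r)=G(O)-G(r)+\Lambda\lambda\Prob(\theta(r,S)\in D)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The function $u$ in the proof of Lemma \ref{upper} is nonnegative, so $-\mathcal{A}u\leq\Lop u$. Apply Lemma \ref{dynkin} without discounting, together with \eqref{budget} and \eqref{paid}. For $\gamma=\Gamma(b)$, the policy of Lemma \ref{upper} has average cost at most $B(b)+n\lambda\epsilon$. So the left side of (i) is at most $\kappa\,\delta W$ for every $\delta>0$.

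The state $r$ can be reached from $0$ at a finite cost. The Abelian inequality between discounted and average costs therefore gives $\limsup_{\delta\downarrow0}\delta W\leq\bar J(r,\nu)$ for every $\nu$.

(ii) The loss $\ell$ has order at most $d$ by Lemma \ref{examples}. The failure time has intensity $\lambda\Prob(\theta(r,S)\in D)$ in state $r$, so
\[
\Delta(\nu)=\E_0\left[\int_0^Te^{-\delta t}\ell(R_t)\,dt+\sum_{\tau_k<T}e^{-\delta\tau_k}C_k\right]=M\rho.
\]
In particular, the shortfall of a simple policy is at most its cost $J$ when it is continued beyond $T$. By Lemma \ref{upper} and \eqref{key}, the infimum over simple policies is at most $\kappa\Delta(\nu)/(\delta M)$ for every $\nu$.

Also $\Delta(\nu)\geq\Lambda\E e^{-\delta T}=\Lambda(1-\delta M)$. If $\Delta(\nu)\leq\Lambda/(\kappa+1)$, then $\delta M\geq\kappa/(\kappa+1)$ and the claim follows. Otherwise use the simple policy that never intervenes, whose shortfall is at most $\Lambda$.
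\end{proof}

\paragraph*{Remark} If the actual repair costs lie between $c_i$ and $\beta c_i$, where the $c_i$ satisfy (C1)--(C3), the guarantees hold with an extra factor $\beta$.

\section{Numerical solution}

The limits in \eqref{quantile} depend on a measure that we do not know. However, only its marginals are needed, and Lemma \ref{weak} gives convex constraints on them.

By a \emph{finite model} we mean the following data, all rational. The sets $E_i$ are finite and $K>0$. The marks are listed with their probabilities, and $c_i$ and $\theta_i$ are given by tables. The loss is $\ell=\sum_jw_j\one_{D_j}$, with at least one term and $0<w_j<\infty$. Each $D_j$ is the union of a nonempty list of \emph{cuts} $\{r:r_I\leq a_I\}$ with $|I|\leq d\leq n$. Failure rates can be written in this form, since the preimage of a cut under a shock is a cut.

\begin{theorem}\label{algo}
Consider finite models with monotone deterioration and (C1)--(C3), and let $\epsilon\in(0,1)$ be rational.
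\begin{itemize}
\item[(i)] A randomized algorithm returns, with probability at least $1-\epsilon$, a simple policy $\nu$ and a number $\hat B$ with
\[
\delta W\leq\delta J(0,\nu)\leq\hat B\leq(1+\epsilon)^2(d+2)\,\delta W.
\]
Its expected running time is polynomial in the size of the data, $1/\epsilon$ and $\lambda/\delta$. Here a draw of a uniform or exponential variable counts as one step.
\item[(ii)] For fixed $d\geq3$ and $\epsilon$, it is NP-hard to approximate $W$ within a factor $d-1-\epsilon$, even when $\lambda=\delta$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Each equation \eqref{qvi} is a finite discounted decision problem, so linear programming gives all the $g_i(a)$ and exact targets. Put $p=1/(d+2)$ and $\eta=\epsilon p/4$. Let $\gamma$ run over the numbers $\ell(0)(1+\epsilon)^{-j}$, $j\geq0$, that are at least $\gamma_0=\min\{\ell(0),\delta K\}$.

\emph{Sampling.} Draw $\sigma$ and an independent exponential time of rate $\delta$. Let $\Xi$ be the map $\Theta_\sigma$ if $\sigma$ is the smaller of the two, and the zero map otherwise. Simulating $\Xi$ takes at most $\lambda/\delta$ shocks on average. Since $\gamma\leq\ell(0)$, we have $q_\gamma(r)=\E\min\{1,\ell(\Xi(r))/\gamma\}$.

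Let $\hat q_\gamma$ be the corresponding average over independent copies $\Xi^1,\dots,\Xi^N$. Note that $\ln|E|=\sum_i\ln|E_i|$. By Hoeffding's inequality and a union bound, a polynomial $N$ ensures that, with probability at least $1-\epsilon$, we have $|\hat q_\gamma-q_\gamma|\leq\eta$ at all states and for all $\gamma$ in the grid. We work on this event.

\emph{The linear program.} For probability vectors $\pi_i$ on $E_i$, put
\[
z_j^k(\pi)=\max_{(I,a)}\Big(1-\sum_{i\in I}\pi_i\{r_i:\Xi_i^k(r_i)>a_i\}\Big)^+,
\]
where the maximum is over the cuts of $D_j$. For $z\geq0$ let
\begin{align*}
\Psi(z)&=\max\Big\{\sum_jx_jz_j:\ 0\leq x_j\leq w_j/\gamma,\ \sum_jx_j\leq1\Big\}\\
&=\min_{t\geq0}\Big\{t+\gamma^{-1}\sum_jw_j(z_j-t)^+\Big\}.
\end{align*}
The two expressions agree by duality. The function $\Psi$ is convex, nondecreasing and positively homogeneous. At the vector $(\one_{D_j}(r))_j$ it equals $\min\{1,\ell(r)/\gamma\}$. Now solve
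\begin{equation}\label{lp}
\begin{split}
&\text{minimize}\quad\sum_i\max_{a\in E_i}g_i(a)\,\pi_i(r_i\geq a)\\
&\text{subject to}\quad\frac1N\sum_{k=1}^N\Psi(z^k(\pi))\leq p(1-2\eta).
\end{split}
\end{equation}
By the second expression for $\Psi$, this is a linear program of polynomial size.

\emph{Rounding.} If \eqref{lp} is feasible, take a solution and choose $b_i$ with $\pi_i(r_i>b_i)\leq p\leq\pi_i(r_i\geq b_i)$. Then $\sum_ig_i(b_i)$ is at most $d+2$ times the optimal value. If $\Xi^k(b)\in D_j$, monotonicity gives $z_j^k(\pi)\geq1-dp=2p$. Hence $2p\,\hat q_\gamma(b)\leq p(1-2\eta)$, and so $q_\gamma(b)\leq1/2$.

By \eqref{test} and Lemma \ref{upper}, we obtain a simple policy with $\delta J\leq\gamma+\sum_ig_i(b_i)$. The algorithm returns the candidate with the least such bound $\hat B$. The policy that never intervenes is included as a candidate, with bound $\ell(0)$.

\emph{Comparison with the optimum.} Take any policy started at $0$, with $T=\infty$. Considering only its first intervention gives
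\[
\rho_0\geq\E\big[(1-e^{-\delta\tau_1})\ell(0)+e^{-\delta\tau_1}\delta K\big]\geq\gamma_0.
\]
Put $\gamma^*=(1+\epsilon)(d+2)\rho_0$. If $\gamma^*\geq\ell(0)$, then $\hat B\leq\gamma^*$. Otherwise the grid contains some $\gamma\in[\gamma^*,(1+\epsilon)\gamma^*]$.

Let $\pi$ consist of the marginals of $\mu$. A union bound gives $z_j^k(\pi)\leq\mu\{r:\Xi^k(r)\in D_j\}$. By Jensen's inequality and Lemma \ref{weak}(c), the left side of the constraint is at most
\[
\int\hat q_\gamma\,d\mu\leq\frac p{1+\epsilon}+\eta\leq p-\eta\leq p(1-2\eta).
\]
So $\pi$ is feasible, and its objective value is at most $\sum_{i\geq1}\rho_i$ by Lemma \ref{weak}(a). In both cases $\hat B\leq(1+\epsilon)^2(d+2)\rho$.

(ii) For fixed $d\geq3$, it is NP-hard to approximate the minimum size $v$ of a vertex cover of a $d$-uniform hypergraph within any constant below $d-1$ \cite{DGKR}. Given a hypergraph with $n$ vertices and at least one edge, take one component per vertex, with $E_i=\{0,1\}$ and $c_i(0,1)=1$. Let the shocks be harmless, $\lambda=\delta=1$ and $0<K\leq1$. Let $\ell=(n+1)\one_D$, where $D$ is the set of states in which some edge has all its vertices at level $0$.

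A policy that first leaves $D$ at time $t\in[0,\infty]$ pays at least $(1-e^{-t})(n+1)+e^{-t}(K+v)$. Building a minimum cover at time $0$ costs $K+v$. Hence $W=K+v$, and a sufficiently small constant $K$ gives the claim.
\end{proof}

\section{Illustrative examples}

Two systems show that the growth of $\kappa$ with $d$, $m$ and $n$ is necessary. In both, a good policy rotates its repairs. Write $H_k=1+1/2+\dots+1/k$, and recall that $H_{n-1}\geq\ln n$.

\begin{theorem}\label{lower}
Let $\epsilon>0$. There are models as in Section 2, with $K=0$, $W>0$ and a loss with values in $\{0,\infty\}$, of each of the following kinds.
\begin{itemize}
\item[(i)] Given $n\geq2$ and $d\geq1$: there are $n$ components, damage is additive, the loss has order at most $d$, and every control-limit policy has
\[
J(0,\nu)\geq\big(\min\{d/2,H_{n-1}\}-\epsilon\big)W.
\]
\item[(ii)] Given $m\geq2$: each component has at most $m$ states, and every control-limit policy has $J(0,\nu)\geq(m-1-\epsilon)W$.
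\end{itemize}
\end{theorem}

\begin{proof}
Both systems have $N$ ordinary components, for which any repair costs $1$, and a \emph{sentinel} with states $0,1$, whose repair is free. The loss is infinite on a set $D$ that contains all states in which the sentinel is down, and is zero elsewhere. We use three facts about a control-limit policy of finite cost with limits $b$.

First, the limit of the sentinel is $1$, and the policy intervenes at time $0$ and at every shock that destroys the sentinel.

Second, $b\notin D$. In both systems there will be shocks that lower one ordinary component by one level and leave the other ordinary components unchanged. After construction the state is at least $b$, and with positive probability a sequence of such shocks takes it exactly to $b$. The policy cannot repair an ordinary component along the way, and the state then remains $b$ until the next shock.

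Third, suppose that a component is built at time $0$, and that its $l$th subsequent repair occurs at a mean time at most $lt$, for every $l$. By Jensen's inequality, its contribution to $\delta J$ is at least $\delta\sum_{l\geq0}e^{-\delta lt}\geq1/t$.

\medskip
(i) \emph{A ring.} Let $N=n-1$, index the ordinary components by $\mathbb{Z}_N$, and give them levels $0,\dots,N$. Common shocks arrive at rate $1$ and remove one unit from every component, including the sentinel. Each ordinary component also receives private unit shocks at a small rate $\eta>0$.

If component $i$ has damage $x_i=N-r_i$, associate with it the arc $\{i,\dots,i+x_i-1\}\subset\mathbb{Z}_N$. The system is in $D$ if the sentinel is down, or if at most $d$ of these arcs suffice to cover the ring. This set has cut size at most $d$.

Consider the following policy. Restore everything at time $0$. After the $k$th common shock, restore the sentinel and component $k\bmod N$. After a private shock, restore the component that was hit. By induction, after $k$ common shocks $x_i\leq(k-i)\bmod N$ for every $i$, so no arc contains $k$. The policy therefore spends no time in $D$, and
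\[
\delta W\leq1+N(\delta+\eta).
\]

Now take a control-limit policy of finite cost and put $z_i=N-b_i$. Since $b\notin D$, the ring cannot be covered by $d$ or fewer of the arcs of lengths $z_i$. In particular $z_i<N$. Component $i$ is repaired at least once in every $z_i+1$ common shocks, so
\[
\delta J(0,\nu)\geq\Sigma:=\sum_{i\in\mathbb{Z}_N}\frac1{z_i+1}.
\]
If some point $k$ lies in no arc, then $z_i\leq(k-i)\bmod N$ for all $i$, and $\Sigma\geq H_N$.

Otherwise extend $z$ periodically to $\mathbb{Z}$ and put $f(k)=\max_{i\leq k}(i+z_i)$. Then $f(k)>k$ and $f(k+N)=f(k)+N$. The induced map on $\mathbb{Z}_N$ has a cycle. So there are an orbit $k_{j+1}=f(k_j)$ and positive integers $L,w$ with $k_{j+L}=k_j+wN$ for all $j$.

Each interval $[k_j,k_{j+1})$ lies in one arc, and hence $k_{j+d}-k_j<N$. Summing over a period gives $dw<L$.

Put $l_j=k_j-k_{j-1}$. For $k_{j-1}<i\leq k_j$ we have $z_i+1\leq k_{j+1}-i+1$. Therefore
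\[
w\Sigma\geq\sum_{j=1}^L\big(H_{l_j+l_{j+1}}-H_{l_{j+1}}\big)
=\frac12\sum_{j=1}^L\big(2H_{l_j+l_{j+1}}-H_{l_j}-H_{l_{j+1}}\big)\geq\frac L2.
\]
The equality uses the periodicity of $l_j$. The last step uses $H_{x+y}-H_x\geq y/(x+y)$ and the same inequality with $x$ and $y$ exchanged. Thus $\Sigma>d/2$. Taking $\delta$ and $\eta$ small proves (i).

\medskip
(ii) \emph{A fleet with quotas.} Give the ordinary components levels $0,\dots,m-1$. Fix a large $A$, put $t_j=A^{-j}$ for $0\leq j<m$ and $t_m=0$, and let $\lambda_j=1/(t_j-t_{j+1})$. For each component and each $j\geq1$, there is a shock of rate $\lambda_j$ that moves this component from level $j$ to $j-1$ and fixes its other levels. These maps are monotone. Every shock destroys the sentinel.

The system is outside $D$ when the sentinel is up and, for each $1\leq j<m$, at least $(1-1/A)Nt_j$ ordinary components are at level $j$ or higher.

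A component with limit $j\geq1$ needs repair after a mean time at most $\sum_{l\geq j}1/\lambda_l=t_j$. Since $b\notin D$, a control-limit policy of finite cost satisfies
\[
\delta J(0,\nu)\geq\sum_{j=1}^{m-1}(A^j-A^{j-1})\,\#\{i:b_i\geq j\}\geq(1-1/A)^2(m-1)N.
\]

For comparison, simulate a shadow of each ordinary component. It receives the same shocks, and returns from level $0$ to the top at rate $\lambda_0$. Start the shadows independently in their stationary law. At each time, a shadow is at level $j$ or higher with probability $t_j$, and its returns have mean rate $1$.

Restore everything at time $0$, the sentinel after each shock, and a component whenever its shadow returns. Also restore everything after any shock or return that leaves the shadows short of a quota. Each component is always at least as good as its shadow, so the system spends no time in $D$.

Shocks and returns occur at rate $O(N)$, and each changes at most one shadow. By the binomial tail bound, the probability that the shadows violate a quota, or are within one component of doing so, is exponentially small in $N$. The additional restorations thus contribute $o(1)$ to $\delta J$, and $\delta W\leq(1+\delta)N+o(1)$. Choose $A$ large, $\delta$ small, and then $N$ large.
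\end{proof}

\section{Summary and conclusions}

Under monotone deterioration and (C1)--(C3), the maintenance of a redundant system reduces, up to a factor $\kappa$, to one impulse control problem per component and a static choice of limits. The factor does not depend on the joint law of the damage, on the shock rate, or on the sizes of the costs. It is bounded when the cut sets are small or the condition states are few, and it is always at most logarithmic in the number of components. For given $d$ and $n\geq2$, the worst case over all such systems lies between $\min\{d/2,H_{n-1}\}$ and $\min\{d+2,a_n\}$.

The exact coefficient of $d$ remains open. The efficient algorithm attains only the bound in terms of $d$; the other two bounds are existence results. Load sharing between components, repair delays and nested set-up costs lie outside the model.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{examples}]
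If $\ell$ depends only on the components in $I$, put all the weight on $I$. For $w\one_D$ and $b\in D$, put all the weight on a set $I$ given by the definition of cut size.

For the failure rate, consider a mark $s$ with $\theta(b,s)\in D$. Let $I(s)$ be the first set of size at most $d$, in a fixed enumeration, such that $\theta(b,s)$ stays in $D$ when all components outside $I(s)$ are raised to the top. This choice is measurable. The set $D$ is closed downwards, so $r_{I(s)}\leq b_{I(s)}$ implies $\theta(r,s)\in D$. The weights $\lambda\Prob(\theta(b,S)\in D,\ I(S)=I)$ therefore satisfy the required inequality. They sum to the failure rate at $b$ and can be scaled down.

For a sum, divide $w$ among the terms. For a maximum, use a term that is largest at $b$. For a multiple, rescale the weights.
\end{proof}

\begin{proof}[Proof of Lemma \ref{dynkin}]
First let $T$ be bounded, and let $(T_j,S_j)$ be the shock times and marks. The path has finitely many jumps up to $T$, so
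\begin{align*}
e^{-\delta T}u(\hat R_T)-u(r)={}&-\delta\int_0^Te^{-\delta t}u(R_t)\,dt+\sum_{\tau_k<T}e^{-\delta\tau_k}\big(u(Y_k)-u(Z_k)\big)\\
&+\sum_{T_j\leq T}e^{-\delta T_j}\big(u(\theta(R_{T_j-},S_j))-u(R_{T_j-})\big).
\end{align*}
The last sum is the integral of a bounded predictable function against the shock process. Its expectation is $\E\int_0^Te^{-\delta t}\mathcal{A}u(R_t)\,dt$. This proves the formula for bounded $T$ and $\delta\geq0$.

For general $T$ and $\delta>0$, apply it to $\min(T,t)$ and let $t\to\infty$. The intervention terms are nonnegative, so monotone convergence applies to their sum. Dominated convergence applies to the other terms.
\end{proof}

\begin{proof}[Proof of Lemma \ref{one}]
We omit the index $i$. Let $\mathcal{T}f$ be the right side of \eqref{qvi} with $f$ in place of $h$, where $f$ is bounded, nonnegative and nonincreasing. Then $Pf$ is nonincreasing. If $r\leq r'$ and $y$ is an admissible target for $r$, then $y'=\max(y,r')$ is admissible for $r'$. Moreover $c(r',y')\leq c(r,y)$, by (C2) or because $y'=r'$. Thus $\mathcal{T}f$ is again bounded, nonnegative and nonincreasing.

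The operator $\mathcal{T}$ is a contraction in the supremum norm, so it has a unique fixed point $h$ in this class. It preserves order and increases with $a$, so $g$ is nondecreasing. For $a=0$ the fixed point is $h=0$.

By (C1), $h(r)\leq c(r,y)+h(y)$ for $r\leq y$, which is \eqref{jump}. Apply this to the states $\theta(r,S)\leq\theta(y,S)$ and use (C3) to get
\[
Ph(r)\leq c(r,y)+Ph(y).
\]
Taking the infimum over admissible $y$ gives $Ph\leq h$. If $r\geq a$, the target $y=r$ is admissible, so $h(r)=Ph(r)$. Hence $v=h(0)-h$ satisfies
\[
\Lop v=\delta h(0)-(\lambda+\delta)(h-Ph)\leq g(a),
\]
with equality for $r\geq a$. Together with \eqref{positive}, this proves \eqref{sandwich}.

For $r<a$ we now have $h(r)=\inf_{y\geq a}\{c(r,y)+h(y)\}$. If the state space is finite, the infimum is attained. Otherwise, since $h$ is bounded and monotone, we can partition $[0,a)$ into countably many intervals, each containing its left endpoint, on which $h$ varies by at most $\epsilon/2$. On each interval use a target $y$ that is $\epsilon/2$-optimal at the left endpoint. By (C2), $c(r,y)+h(y)\leq h(r)+\epsilon$ throughout the interval. This is \eqref{target}.
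\end{proof}

\end{document}
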